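\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\def\rr{\mathbb R}
\def\rd{\rr^d}
\def\nn{\mathbb N}
\def\zz{\mathbb Z}
\def\xin{X^{\mathrm{in}}}
\def\nuopt{\nu_{\rm opt}}
\def\Fnu{\mathfrak F_\nu}
\def\reach{\mathcal R}
\def\dom{\operatorname{dom}}
\def\norm#1{\|#1\|}
\def\afct{\mathfrak a}
\def\bfct{\mathfrak b}

\newtheorem{assumption}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Smooth and Polynomial Opt-Lyapunov Certificates for Discrete-time Dynamical System Peak Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine when the Opt-Lyapunov functions of Adj\'e can be chosen regular. These functions bound the last time at which an objective attains its maximum over the reachable states of a discrete-time system. Adj\'e proved that a compatible one exists exactly when the peak is transient, that is, exceeds the limit superior of the optimal values at fixed time. The function obtained may be discontinuous. We prove that a continuous one exists if and only if the peak exceeds a robust version of this limit superior, and that it can then be taken $C^\infty$ on its domain, with any decay rate. The data need not be continuous or bounded. If the dynamics and the objective are continuous, the smooth function can be chosen to return the last peak time exactly. Suppose moreover that the initial set is compact without isolated points. Then a smooth function compatible on the whole state space exists if and only if transience persists under small continuous perturbations of the dynamics and the objective; no uniformity over the perturbations is required. Under the same assumptions, a polynomial certificate exists if and only if transience persists under perturbations that are small only on a large ball, and for Baire-generic continuous dynamics transience alone suffices.
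\end{abstract}

\section{Introduction}

In this paper, we consider the maximization of a function $\varphi$ over all the states that a system $x_{k+1}=T(x_k)$ can reach from a set $\xin\subseteq\rd$. This {\it peak computation problem} asks, for instance, for the largest overshoot of a control loop or the worst imbalance in a population. Once the time of the peak is bounded, it reduces to finitely many static optimization problems.

Much of the literature concerns the value of the peak, which is approached through auxiliary functions and occupation measures~\cite{FG,MHSK}, recently over an infinite horizon for differential equations~\cite{SK}. The time of the peak was studied by Adj\'e, who bounds it using a majorant of the optimal values at fixed time~\cite{AdjSeq} and derives such majorants from classical Lyapunov functions~\cite{AdjKL}. To include unstable systems, Adj\'e introduced {\it Opt-Lyapunov functions} in~\cite{Adj}. The main theorem of that paper states that a compatible Opt-Lyapunov function exists if and only if the peak is transient. The function constructed there is a supremum over whole orbits, and no regularity is asserted. The theorem therefore does not tell whether a search among continuous, smooth or polynomial functions can succeed. We answer this question.

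The principle that smooth Lyapunov functions correspond to robust properties is well established. Teel and Praly~\cite{TP} and, in discrete time, Kellett and Teel~\cite{KT} proved it for $\mathcal{KL}$-stability with respect to two measures. Versions for safety and reach-avoid-stay properties appear in~\cite{Liu,MLFL,MG}. Our first result is of this kind, and its proof uses the chains and trapping regions of Conley~\cite{Con} with the state-dependent tolerances of Hurley~\cite{Hur}. Our further results go beyond this principle in two respects. First, the converse theorems of~\cite{TP,KT} give unspecified comparison functions, whereas a bound on the peak time depends on their values. Our smoothing keeps the relevant values unchanged. (Preserving decay rates in converse theorems for differential equations is the subject of~\cite{JP}.) Second, robustness in~\cite{TP,KT} means one estimate common to all perturbed solutions. We derive such an estimate from the assumption that each nearby problem, taken separately, has a transient peak.

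Formally, let $\nu_k$ be the supremum of $\varphi\circ T^k$ over $\xin$, assumed finite, and let $\nuopt=\sup_k\nu_k$. The condition of~\cite{Adj} is $\limsup_k\nu_k<\nuopt$. We replace its left-hand side by a {\it robust limit superior}, computed along trajectories with arbitrarily small errors. Our contributions are the following.
\begin{itemize}
\item For arbitrary data, the modified inequality is necessary and sufficient for the existence of a continuous compatible Opt-Lyapunov function, and also of a smooth one (Th.~\ref{th:exist}). It does not follow from transience, even for a cubic map on $\rr$ (Example~\ref{ex:cubic}).
\item For continuous $T$ and $\varphi$, the smooth function can be chosen so that the resulting bound equals the last peak time. Under transience alone, this holds for a $C^\infty$ function restricted to a closed invariant set (Th.~\ref{th:converse} and Corollary~\ref{cor:exact}).
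\item If in addition $\xin$ is compact without isolated points, smooth functions compatible on $\rd$ and polynomial certificates are each characterized by the persistence of transience under a class of continuous perturbations (Th.~\ref{th:stable} and Th.~\ref{th:poly}). For generic continuous $T$, both exist as soon as the peak is transient (Th.~\ref{th:generic}).
\end{itemize}
We give no bound on the degree of the polynomials, and genericity refers to the space of continuous maps, not to a family of polynomial maps.

Section~\ref{sec:statement} recalls the theorem of~\cite{Adj} and shows the obstruction to continuity. Section~\ref{sec:leslie} revisits the Leslie model treated there. Section~\ref{sec:smooth} constructs smooth Opt-Lyapunov functions. Section~\ref{sec:pert} deals with perturbations and polynomials. Section~\ref{sec:summary} collects the equivalences.

\medskip
\noindent{\bf Notations}: $\nn$ contains $0$, $\norm{\cdot}$ is the Euclidean norm and $B(z,r)$ is the open ball. For $V:\rd\to[0,+\infty]$, we put $\dom V=\{V<+\infty\}$. Continuity of $V$ refers to the usual topology of $[0,+\infty]$, and $V$ is {\it smooth} if it is continuous on $\rd$ and $C^\infty$ on $\dom V$. A {\it cutoff} is a $C^\infty$ function $\rd\to[0,1]$. Given two disjoint closed sets, some cutoff equals $0$ on the first and $1$ on the second.

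\section{Problem Statement And Motivating Example}
\label{sec:statement}

\subsection{The peak computation problem}

The data are a nonempty set $\xin\subseteq\rd$ and maps $T:\rd\to\rd$ and $\varphi:\rd\to\rr$. We write
\[
\reach=\bigcup_{k\in\nn}T^k(\xin),\qquad \nu_k=\sup_{x\in\xin}\varphi(T^k(x)),\qquad
\nuopt=\sup_{k\in\nn}\nu_k,\qquad \ell=\limsup_{k\to+\infty}\nu_k .
\]
The only standing assumption is the following one, also made in~\cite{Adj}.

\begin{assumption}
Every $\nu_k$ is finite.
\end{assumption}

We call the problem {\it transient} if $\ell<\nuopt$; this is the condition $\mathrm R^s_\nu\neq\emptyset$ of~\cite{Adj}. In that case $\nuopt$ is finite, there is a greatest integer $K$ with $\nu_K=\nuopt$, and $\ell\le\sup_{k>K}\nu_k<\nuopt$.

Let $\Gamma(\nu)$ be the set of pairs $(h,\beta)$ such that $h$ is continuous and strictly increasing on $[0,1]$, $\beta\in(0,1)$, and $\nu_k\le h(\beta^k)$ for all $k$. The pair is {\it useful} if $h(0)<\nuopt$. Whenever $\nu_k>h(0)$, the inequalities $\nu_k\le\nu_K\le h(\beta^K)$ give
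\[
K\le \Fnu(k,h,\beta):=\frac{\ln h^{-1}(\nu_k)}{\ln\beta}.
\]
Affine functions suffice to attain this bound~\cite{AdjSeq}. Indeed, for a transient problem, $\beta\in(0,1)$ and $\sup_{k>K}\nu_k<c<\nuopt$, the function
\begin{equation}
\label{eq:affine}
h_c(s)=c+(\nuopt-c)\beta^{-K}s
\end{equation}
defines a useful pair with $h_c(\beta^K)=\nuopt$.

\subsection{Opt-Lyapunov functions}

Throughout, $Y$ is a set with $\reach\subseteq Y\subseteq\rd$.

\begin{defi}[Opt-Lyapunov functions and compatibility]
An Opt-Lyapunov function of rate $\lambda\in(0,1)$ is a function $V:\rd\to[0,+\infty]$ with $0<\sup_{\xin}V\le1$ and $V\circ T\le\lambda V$.
\begin{enumerate}
\item It is compatible on $Y$ if $V\ge\varepsilon$ on $Y\cap\{\varphi>c\}$ for some reals $\varepsilon>0$ and $c<\nuopt$.
\item A certificate for $V$ on $Y$ is an increasing homeomorphism $\alpha$ of $\rr$ such that $\alpha\circ\varphi\le V$ on $Y$ and $\alpha^{-1}(0)<\nuopt$. It is exact if $\alpha(\nuopt)=\lambda^K$.
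\end{enumerate}
\end{defi}

Since $V\le\lambda^k$ on $T^k(\xin)$, compatibility gives $\nu_k\le c$ for large $k$, hence transience. Writing $c=\nu_K-\eta$, we see that compatibility on $\reach$ is the $(\xin,T,\varphi)$-compatibility of~\cite{Adj}. The choice $Y=\rd$ is more demanding, but the inequality $\alpha\circ\varphi\le V$ can then be checked without knowing $\reach$.

A certificate implies compatibility and provides the useful pair $(\alpha^{-1},\lambda)$. Exactness means that $\Fnu(K,\alpha^{-1},\lambda)=K$. Finally, the lower bound in item~1 makes $V$ positive somewhere on $\reach$, hence somewhere on $\xin$, so we never have to check $\sup_{\xin}V>0$ separately.

\begin{theorem}[Adj\'e~\cite{Adj}]
\label{th:adje}
The problem is transient if and only if $\Gamma(\nu)$ contains a useful pair, if and only if there is an Opt-Lyapunov function compatible on $\reach$.
\end{theorem}

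The theorem in~\cite{Adj} also contains equivalent formulations in terms of $\Fnu$ and of generalized $\mathcal{KL}$ bounds.

\subsection{Problem statement}

Continuity cannot simply be added to Th.~\ref{th:adje}. The next example relies on a semistable fixed point, a mechanism that Fantuzzi and Goluskin~\cite{FG} used for auxiliary functions of differential equations.

\begin{example}[No continuous compatible function]
\label{ex:cubic}
Let $d=1$, $\xin=[-1/2,-1/4]$, $\varphi(x)=x^2$ and
\[
T(x)=x(1+x)(1-x/6)=x+x^2(5-x)/6 .
\]
We have $x<T(x)<0$ on $[-1/2,0)$. So the orbits from $\xin$ increase to $0$, uniformly by Dini's theorem, and $\ell=0<1/4=\nuopt$. Let $V$ be an Opt-Lyapunov function of rate $\lambda$, compatible on $\reach$. Then $V(-1/2)>0$.

Fix $r\in(0,4]$. Since $T(0)=0$ and $T(x)>x$ on $(0,4]$, the intervals $T^n([0,r])$ increase and eventually contain $[0,4]$. As $T^2(4)=-460/81$, they eventually contain $-1/2$. Hence $\sup_{[0,r]}V\ge\lambda^{-n}V(-1/2)$ for all large $n$, and $V$ is unbounded near $0$. But $T^k(-1/2)\to0$ and $V(T^k(-1/2))\le\lambda^k$. Thus $V$ is discontinuous at $0$.\qed
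\end{example}

\begin{problem}
Characterize the data that admit a continuous, a smooth or a polynomial certificate, and determine the best bound on $K$ in each class.
\end{problem}

\section{An example from Leslie population models}
\label{sec:leslie}

The running example of~\cite{Adj} is
\[
T(x)=(x_1+4x_2,\ x_1/2),\qquad \xin=[10,40]\times[5,50],\qquad \varphi(x)=x_1/x_2,
\]
with $\varphi(x)=0$ if $x_2=0$. Here $\nuopt=42$ and $K=1$, while the Opt-Lyapunov function of~\cite{Adj} only gives $K\le27$. A smooth function with an exact certificate can be built from the linear forms $\afct(x)=2x_2-x_1/2$ and $\bfct(x)=x_1/2+x_2$, which are used in~\cite{Adj} to obtain a sharp $\mathcal{KL}$-type bound. They satisfy $\afct\circ T=-\afct$ and $\bfct\circ T=2\bfct$. Let $\kappa$ be $C^\infty$, nonincreasing, positive at $0$ and zero on $[10,+\infty)$. Put
\[
V=\Big(\frac{11\,\afct}{19\,\bfct}\Big)^2+\frac{\kappa\circ\bfct}{\bfct^2}\ \text{ on }\{\bfct>0\},\qquad V=+\infty\ \text{ elsewhere}.
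\]
Then $V$ is smooth and $V\circ T\le V/4$. On the open positive quadrant, $\afct/\bfct=(4-\varphi)/(2+\varphi)$. On $\xin$ we have $1/5\le\varphi\le8$ and $\bfct\ge10$, so $V\le1$. The function
\[
\alpha(s)=\Big(\frac{11(s-4)}{19(s+2)}\Big)^2\qquad(4\le s\le42),
\]
extended to $\rr$ with slope $1$, is a certificate on $\reach$. It is exact since $\alpha(42)=1/4$.

This example also explains why smooth functions are allowed the value $+\infty$. Every backward orbit of $T$ is bounded, and an Opt-Lyapunov function satisfies $V(x)\le\lambda^nV(T^{-n}(x))$. A finite continuous one would therefore vanish identically.

\section{Smooth Opt-Lyapunov Functions for Discrete-time Systems Maximization}
\label{sec:smooth}

\subsection{Definitions and Useful Facts}

A {\it gauge} is a continuous function $\delta:\rd\to(0,+\infty)$. Every open cover of $\rd$ has a {\it subordinate} gauge, meaning that each ball $B(z,\delta(z))$ lies in a member of the cover. It suffices to take for $\delta(z)$ half the supremum of the radii $r\le1$ such that $B(z,r)$ lies in a member; this function is positive and Lipschitz. For $A\subseteq\rd$, the set $A^\delta=\bigcup_{z\in A}B(z,\delta(z))$ is open and contains the closure of $A$.

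\begin{defi}[Robust limit superior]
For a gauge $\delta$, let
\[
X_0^\delta=(\xin)^\delta,\qquad X_{k+1}^\delta=\big(T(X_k^\delta)\big)^\delta,\qquad O_k^\delta=\bigcup_{j\ge k}X_j^\delta .
\]
The robust limit superior on $Y$ is
\[
\ell^*_Y=\inf_\delta\ \limsup_{k\to+\infty}\ \sup_{Y\cap X_k^\delta}\varphi\ \in[-\infty,+\infty].
\]
We write $\ell^*=\ell^*_{\rd}$ and $\nu_k^\delta=\sup_{X_k^\delta}\varphi$.
\end{defi}

The set $X_k^\delta$ increases with $\delta$ and contains $T^k(\xin)$. Hence $\ell\le\ell_Y^*\le\ell^*$.

\subsection{Existence of Smooth Opt-Lyapunov Functions}

In this subsection, no regularity is assumed on $\xin$, $T$ or $\varphi$.

\begin{theorem}[Existence]
\label{th:exist}
These three properties are equivalent:
\begin{enumerate}
\item $\ell_Y^*<\nuopt$;
\item there is a continuous Opt-Lyapunov function compatible on $Y$;
\item for every $\lambda\in(0,1)$, there is a smooth Opt-Lyapunov function of rate $\lambda$ compatible on $Y$.
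\end{enumerate}
\end{theorem}

\begin{lemma}
\label{lem:direct}
Let $V$ be a continuous Opt-Lyapunov function with $V\ge\varepsilon>0$ on $Y\cap\{\varphi>c\}$. Then $\ell_Y^*\le c$.
\end{lemma}

\begin{proof}
We may assume $\varepsilon\le1$. Let $\lambda$ be the rate and $\zeta=(1-\lambda)\varepsilon/2<1/2$. Take a gauge $\delta$ subordinate to a cover by open sets on which $\min\{V,2\}$ oscillates by at most $\zeta$. If $V(z)\le3/2$, then $V\le V(z)+\zeta$ on $B(z,\delta(z))$. Since $\lambda\varepsilon/2+\zeta=\varepsilon/2$, induction gives $V\le\lambda^k+\varepsilon/2$ on $X_k^\delta$. For large $k$ this bound is less than $\varepsilon$, so $\varphi\le c$ on $Y\cap X_k^\delta$.
\end{proof}

\begin{lemma}
\label{lem:trap}
Let $\delta$ be a gauge, $\lambda\in(0,1)$ and $N\ge1$. There is a smooth $U:\rd\to[0,+\infty]$ such that $U\le1$ on $\xin$, $U\circ T\le\lambda U$, $\dom U\subseteq O_0^\delta$, and $U\ge(1-\lambda)\lambda^N$ outside $O_N^\delta$.
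\end{lemma}

\begin{proof}
The open sets $O_k=O_k^\delta$ decrease and satisfy $\overline{\xin}\subseteq O_0$ and $\overline{T(O_k)}\subseteq(T(O_k))^\delta=O_{k+1}$. Choose cutoffs $u_0,\dots,u_N$ such that $u_k=1$ outside $O_k$, $u_0=0$ on $\xin\cup T(O_0)$, and $u_k=0$ on $T(O_{k-1})$ for $k\ge1$. Then $u_{k+1}\circ T\le u_k$, because the left side is $0$ on $O_k$ and the right side is $1$ elsewhere. Define
\[
U=(1-\lambda)\Big(\frac{u_0}{1-u_0}+\sum_{k=1}^N\lambda^ku_k\Big),
\]
with the value $+\infty$ where $u_0=1$. If $U(x)<+\infty$, then $x\in O_0$, so $u_0(T(x))=0$ and
\[
U(T(x))\le(1-\lambda)\sum_{k=1}^N\lambda^ku_{k-1}(x)\le\lambda U(x).
\]
The other properties follow directly from the formula.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:exist}]
Clearly 3 implies 2, and 2 implies 1 by Lemma~\ref{lem:direct}. Assume 1 and take $\ell_Y^*<c<\nuopt$. There are $\delta$ and $N\ge1$ with $\varphi\le c$ on $Y\cap O_N^\delta$. The function of Lemma~\ref{lem:trap} is at least $(1-\lambda)\lambda^N$ on $Y\cap\{\varphi>c\}$, which proves 3.
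\end{proof}

\subsection{An Exact Converse Opt-Lyapunov Theorem}

The function of Lemma~\ref{lem:trap} may give a poor bound on $K$. We now show that, for continuous data, smoothness does not degrade the bound.

\begin{theorem}[Smooth Converse Opt-Lyapunov Theorem]
\label{th:converse}
Let $T$ and $\varphi$ be continuous, and let $(h,\beta)\in\Gamma(\nu)$ be useful.
\begin{enumerate}
\item If $h(0)>\ell_Y^*$, there is a smooth Opt-Lyapunov function of rate $\beta$ with a certificate $\alpha$ on $Y$ such that
\begin{equation}
\label{eq:lossless}
\alpha^{-1}(\beta^k)=h(\beta^k)\quad\text{for all }k\in\nn .
\end{equation}
\item If $h(0)<\ell_Y^*$, no continuous Opt-Lyapunov function has a certificate on $Y$ satisfying~\eqref{eq:lossless}.
\item If $h(0)>\ell$, there is an Opt-Lyapunov function of rate $\beta$, with a certificate on $\rd$ satisfying~\eqref{eq:lossless}, whose domain is closed and which agrees on its domain with a $C^\infty$ function $\rd\to\rr$.
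\end{enumerate}
\end{theorem}

The proof has two steps. The first modifies the supremum of Yoshizawa~\cite{Yos}, used in~\cite{Adj}, so that it becomes locally a finite maximum.

\begin{lemma}
\label{lem:yosh}
Under the assumptions of Th.~\ref{th:converse}, let $g$ be an increasing homeomorphism of $\rr$ extending $h^{-1}$. If $h(0)>\ell_Y^*$, there are $N\ge1$ and a continuous $W:\rd\to[0,+\infty]$ such that
\begin{equation}
\label{eq:W}
W\le1\text{ on }\xin,\qquad W\ge\max\{g\circ\varphi,\beta^N\}\text{ on }Y\cap\{\varphi\ge h(0)\},
\end{equation}
and $W\circ T\le\beta W$. Given a gauge $\delta_0$, we can require $\dom W\subseteq O_0^{\delta_0}$.

If only $h(0)>\ell$, there are $N\ge1$ and a finite continuous $W\ge0$ satisfying~\eqref{eq:W} with $Y=\rd$, and a closed set $D\supseteq\xin$ such that $T(D)\subseteq D$ and $W\circ T\le\beta W$ on $D$.
\end{lemma}

\begin{proof}
In the first case, choose $c<h(0)$, a gauge $\delta\le\delta_0$ and $N\ge1$ with $\varphi\le c$ on $Y\cap O_N^\delta$. Then $\nu_k\le c$ for $k\ge N$. In the second case, choose $c<h(0)$ and $N\ge1$ with this last property. Let $G$ be the continuous function equal to $0$ on $(-\infty,c]$, to $\max\{g,\beta^N\}$ on $[h(0),+\infty)$, and affine in between. It is nondecreasing, and
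\begin{equation}
\label{eq:G}
G(\nu_k)\le\beta^k\quad\text{for all }k,
\end{equation}
since $G(\nu_k)=0$ for $k\ge N$ and $G(\nu_k)\le G(h(\beta^k))=\beta^k$ for $k<N$.

In the first case, take $U$ from Lemma~\ref{lem:trap} with $\lambda=\beta$, and let $\varepsilon=(1-\beta)\beta^N$. Let $\chi$ be a cutoff equal to $0$ on $\{U\le\varepsilon/2\}$ and to $1$ on $\{U\ge\varepsilon\}$. Put
\[
q=\chi\cdot(G\circ\varphi),\qquad W=\max\Big\{U,\ \sup_{n\in\nn}\beta^{-n}q\circ T^n\Big\}.
\]
A point of $Y$ where $G\circ\varphi>0$ lies outside $O_N^\delta$, so $\chi=1$ there. Thus $W\ge q=G\circ\varphi$ on $Y$. Together with~\eqref{eq:G}, this gives~\eqref{eq:W}. A shift of the index gives $W\circ T\le\beta W$. On the open set $\{U<M\}$, the term $q\circ T^n$ vanishes as soon as $\beta^nM\le\varepsilon/2$. So $W$ is finite and continuous on $\dom U\subseteq O_0^{\delta_0}$. At the other points, $W$ is infinite and continuous because $W\ge U$.

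In the second case, put
\[
W=\max_{0\le n<N}\beta^{-n}G\circ\varphi\circ T^n,\qquad D=\{x:\varphi(T^n(x))\le c\text{ for all }n\ge N\}.
\]
Again~\eqref{eq:W} holds. The set $D$ is closed, invariant and contains $\xin$. As $G\circ\varphi\circ T^N=0$ on $D$, the same shift gives $W\circ T\le\beta W$ on $D$.
\end{proof}

The second step is the smoothing. An exact certificate forces equality in the decrease condition along a trajectory that peaks at time $K$, so there is no margin to absorb an approximation error. We instead smooth each layer $\{\beta^{k+1}\le W\le\beta^k\}$ separately. Flattening a function at a level set to make it smooth there is a classical device (see~\cite{LSW}); here the layers must also be coordinated to keep the rate.

\begin{lemma}[Smoothing with prescribed levels]
\label{lem:smooth}
Let $W:\rd\to[0,+\infty]$ be continuous, $\beta\in(0,1)$ and $N\ge1$. There are a smooth $V$ with $\dom V=\dom W$ and an increasing homeomorphism $\theta$ of $\rr$, fixing $0$ and every $\beta^k$, such that for all $x,y\in\rd$:
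\begin{enumerate}
\item[(a)] $W(y)\le\beta W(x)$ implies $V(y)\le\beta V(x)$;
\item[(b)] $W(x)\le1$ implies $V(x)\le1$;
\item[(c)] $\beta^N\le W(x)<+\infty$ implies $V(x)\ge\theta(W(x))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take numbers $b_n\in(\beta,1)$, $n\ge1$, tending to $\beta$. For each $n$, take a strictly increasing sequence $(s_{n,k})_{k\in\zz}$ in $(\beta,b_n)$, and cutoffs $u_{n,k}$ with
\[
u_{n,k}=0\text{ on }\{W\le\beta^ks_{n,k}\},\qquad u_{n,k}=1\text{ on }\{W\ge\beta^ks_{n,k+1}\}.
\]
Let $M_n$ bound on $B(0,n)$ the derivatives of order at most $n$ of the $u_{n,k}$ with $|k|\le n$. Choose weights $e_n$ of sum $1$, proportional to $2^{-n}/(1+M_n)$. Each series $w_k=\sum_ne_nu_{n,k}$ converges locally uniformly with all its derivatives. So $w_k$ is a cutoff, and
\begin{equation}
\label{eq:w}
w_k=0\text{ on }\{W\le\beta^{k+1}\},\qquad w_k=1\text{ on }\{W\ge\beta^k\}.
\end{equation}
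In particular $w_{k-1}\le w_k$. Put $v_k=w_{\min\{k,N\}}$ and
\[
V=(1-\beta)\sum_{k\in\zz}\beta^kv_k=(1-\beta)\sum_{k<N}\beta^kw_k+\beta^Nw_N .
\]
By~\eqref{eq:w}, the last sum has finitely many nonzero terms on each set $\{W<M\}$, and it diverges where $W=+\infty$. Hence $\dom V=\dom W$ and $V$ is $C^\infty$ on this set.

(a) Let $W(y)\le\beta W(x)$. If $u_{n,k}(x)<1$, then $W(y)<\beta^{k+1}s_{n,k+1}$, so $u_{n,k+1}(y)=0$. Thus $u_{n,k+1}(y)\le u_{n,k}(x)$ in every case, and $w_{k+1}(y)\le w_k(x)$. Also $w_N(y)\le w_{N-1}(x)\le w_N(x)$. So $v_{k+1}(y)\le v_k(x)$ for all $k\in\zz$, and summation gives $V(y)\le\beta V(x)$.

(b) If $W(x)\le1$, then $v_k(x)=0$ for $k<0$, so $V(x)\le1$.

(c) The function $f(t)=\sum_ne_n\max\{t-b_n,0\}/(1-b_n)$ is continuous on $[\beta,1]$, with $f(\beta)=0$ and $f(1)=1$. It is strictly increasing because $b_n\to\beta$. Hence
\[
\theta(\beta^kt)=\beta^k\big(\beta+(1-\beta)f(t)\big)\quad(k\in\zz,\ \beta\le t\le1),\qquad\theta(s)=s\quad(s\le0)
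\]
defines an increasing homeomorphism fixing $0$ and every $\beta^k$. Write $W(x)=\beta^kt$ with $k<N$ and $t\in[\beta,1]$. By~\eqref{eq:w}, $v_j(x)=0$ for $j<k$ and $v_j(x)=1$ for $j>k$, so $V(x)=\beta^k(\beta+(1-\beta)w_k(x))$. Since $u_{n,k}(x)=1$ whenever $t\ge b_n$, we have $w_k(x)\ge f(t)$. This proves (c).

Finally, (c) shows that $V$ is continuous at the points where $W=+\infty$.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:converse}]
{\itshape 1}. Apply Lemma~\ref{lem:smooth} to the function $W$ of Lemma~\ref{lem:yosh}, and put $\alpha=\theta\circ g$. By (a) and (b), $V\circ T\le\beta V$ and $V\le1$ on $\xin$. By (c) and~\eqref{eq:W}, $V\ge\alpha\circ\varphi$ on $Y\cap\{\varphi\ge h(0)\}$. On the rest of $Y$, $\alpha\circ\varphi<0\le V$. Moreover, $\alpha^{-1}(0)=h(0)<\nuopt$ and $\alpha(h(\beta^k))=\theta(\beta^k)=\beta^k$.

{\itshape 2}. Letting $k\to+\infty$ in~\eqref{eq:lossless} gives $\alpha(h(0))=0$. Lemma~\ref{lem:direct} then applies to every $c>h(0)$ with $\varepsilon=\alpha(c)$, so $\ell_Y^*\le h(0)$.

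{\itshape 3}. Argue as in 1 with the second part of Lemma~\ref{lem:yosh}, and then replace $V$ by $+\infty$ outside $D$.
\end{proof}

\begin{corollary}[Exactness]
\label{cor:exact}
Let $T$ and $\varphi$ be continuous and $\lambda\in(0,1)$. If $\ell_Y^*<\nuopt$, there is a smooth Opt-Lyapunov function of rate $\lambda$ with an exact certificate on $Y$. If the problem is merely transient, there is one of rate $\lambda$ with an exact certificate on $\rd$ and the regularity stated in item~3 of Th.~\ref{th:converse}.
\end{corollary}

\begin{proof}
Apply Th.~\ref{th:converse} to~\eqref{eq:affine} with $\beta=\lambda$ and $c$ close enough to $\nuopt$.
\end{proof}

\section{Perturbed Problems and Polynomial Certificates}
\label{sec:pert}

We now relate the inequality $\ell^*<\nuopt$ to the original condition of Th.~\ref{th:adje}. The following assumption holds in all the theorems, lemmas and corollaries of this section.

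\begin{assumption}
\label{as:cont}
The maps $T$ and $\varphi$ are continuous, and $\xin$ is compact without isolated points.
\end{assumption}

We keep $\xin$ fixed and write $\nu_k(S,\psi)=\sup_{\xin}\psi\circ S^k$ for continuous $S$ and $\psi$. For a gauge $\rho$, let $\mathcal N_\rho$ be the set of continuous maps $S$ with $\norm{S(x)-T(x)}<\rho(T(x))$ for all $x$. Such a map satisfies $S^k(\xin)\subseteq X_k^\rho$, so
\begin{equation}
\label{eq:upper}
\nu_k(S,\varphi)\le\nu_k^\rho\qquad(S\in\mathcal N_\rho).
\end{equation}
We also use {\it continuity at fixed time}: for each $k$, $\nu_k^\delta\to\nu_k$ as the constant gauge $\delta$ tends to $0$, and $\nu_k(S,\psi)\to\nu_k$ as $(S,\psi)\to(T,\varphi)$ uniformly on a sufficiently large ball. Both facts follow from the uniform continuity of $T$ and $\varphi$ on bounded sets.

\begin{defi}[Stable and strong transience]
The problem is stably transient if there are a gauge $\rho$ and $\eta>0$ such that $(\xin,S,\psi)$ is transient for all $S\in\mathcal N_\rho$ and all continuous $\psi$ with $|\psi-\varphi|\le\eta$.

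It is strongly transient if there are a ball $B$ and $\eta>0$ such that $(\xin,S,\psi)$ is transient for all continuous $S$ and $\psi$ with $\norm{S-T}\le\eta$ and $|\psi-\varphi|\le\eta$ on $B$.
\end{defi}

Strong transience implies stable transience. Neither definition asks for a bound on the peak times of the perturbed problems.

\subsection{Stable Transience and Smoothness}

\begin{theorem}[Stability]
\label{th:stable}
Under Assumption~\ref{as:cont}, the problem is stably transient if and only if $\ell^*<\nuopt$.
\end{theorem}

Consequently, if every nearby problem has a compatible Opt-Lyapunov function, however irregular, then the given problem has a smooth one. The reason is that a single perturbation can reproduce, up to a small error, all the trajectories with sufficiently small errors. The idea of realizing every path of a transition graph by a $C^0$-small perturbation is familiar from the theory of generic shadowing~\cite{KMOP}. Here the space is not compact and the orbits must start in $\xin$.

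\begin{lemma}
\label{lem:horse}
For every gauge $\rho$ and every $\eta>0$, there are $S\in\mathcal N_\rho$ and a gauge $\delta$ such that $\nu_k(S,\varphi)\ge\nu_k^\delta-\eta$ for all $k$. In particular, $\limsup_k\nu_k(S,\varphi)\ge\ell^*-\eta$.
\end{lemma}

\begin{proof}
We use two classical facts~\cite[Th.~6.2 and Th.~4.18]{Kec}: a nonempty Polish space without isolated points contains a Cantor set, and a nonempty compact metric space is a continuous image of the Cantor set.

Replacing $\rho$ by $z\mapsto\inf_y(\rho(y)+\norm{z-y})$, we may assume that it is $1$-Lipschitz. Take a countable, locally finite cover $(Q_i)$ of $\rd$ by nonempty bounded open sets such that, for $x,x'\in Q_i$,
\[
\norm{x-x'}<\rho(x)/4,\qquad\norm{T(x)-T(x')}<\rho(T(x))/4,\qquad|\varphi(x)-\varphi(x')|<\eta .
\]
Write $i\to j$ if $T(Q_i)$ meets $Q_j$. Each $i$ has finitely many successors, and at least one. If $i\to j$, $x\in Q_i$ and $y\in Q_j$, choose $x'\in Q_i$ with $T(x')\in Q_j$. Then
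\begin{equation}
\label{eq:close}
\norm{y-T(x)}<\tfrac14\rho(T(x'))+\tfrac14\rho(T(x))\le\tfrac9{16}\rho(T(x)).
\end{equation}

Let $I_0=\{i:Q_i\cap\xin\neq\emptyset\}$. For $i\in I_0$ the set $Q_i\cap\xin$ is infinite. So we can pick distinct points $z_i\in Q_i$, with $z_i\in\xin$ for $i\in I_0$. A bounded set contains finitely many of them, so they are the centres of pairwise disjoint closed balls $B_i\subseteq Q_i$ of positive radius. Choose a Cantor set $C_i$ in the interior of $B_i$, with $C_i\subseteq\xin$ for $i\in I_0$.

Let $H_i$ be the convex hull of $\bigcup_{i\to j}C_j$, which is compact. Take a continuous surjection $\sigma_i:C_i\to H_i$. Extend it to a continuous map $\rd\to H_i$ by Tietze's theorem followed by the projection onto $H_i$. Let $\chi_i$ be a cutoff equal to $1$ on $C_i$ and to $0$ outside $B_i$, and define
\[
S=T+\sum_i\chi_i\,(\sigma_i-T).
\]
The sum is locally finite and its terms have disjoint supports. By~\eqref{eq:close}, $H_i\subseteq B(T(x),\rho(T(x)))$ for $x\in Q_i$. Hence $S\in\mathcal N_\rho$. Moreover, $S(C_i)\supseteq C_j$ whenever $i\to j$.

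Let $\delta$ be a gauge subordinate to $(Q_i)$, and let $I_{k+1}$ be the set of successors of the elements of $I_k$. Induction on $k$ gives
\[
X_k^\delta\subseteq\bigcup_{i\in I_k}Q_i\qquad\text{and}\qquad S^k(\xin)\supseteq\bigcup_{i\in I_k}C_i .
\]
The result follows because $\varphi$ oscillates by at most $\eta$ on each $Q_i$.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:stable}]
Suppose $\ell^*<\nuopt$. Choose $\rho$ and $\eta$ with $\limsup_k\nu_k^\rho<\nu_K-3\eta$. By continuity at fixed time, we can decrease $\rho$ so that $\nu_K(S,\varphi)>\nu_K-\eta$ for $S\in\mathcal N_\rho$. If also $|\psi-\varphi|\le\eta$, then~\eqref{eq:upper} gives
\[
\limsup_k\nu_k(S,\psi)<\nu_K-2\eta<\nu_K(S,\psi).
\]

Suppose now $\ell^*\ge\nuopt$, and fix $\rho$ and $\eta$. If $\ell^*=+\infty$, the map $S$ of Lemma~\ref{lem:horse} has $\limsup_k\nu_k(S,\varphi)=+\infty$, so $(\xin,S,\varphi)$ is not transient. Otherwise $\ell^*$ is finite, and we decrease $\rho$ so that $\nu_k^\rho\le\ell^*+\eta$ for all $k$. This is possible for large $k$ by the definition of $\ell^*$, and then for the finitely many remaining $k$ by continuity at fixed time, since $\nu_k\le\ell^*$. For the map $S$ of Lemma~\ref{lem:horse}, both the supremum and the limit superior of $\nu_k(S,\varphi)$ lie in $[\ell^*-\eta,\ell^*+\eta]$.

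Let $\mu(s)$ be the point of $[s-\eta,s+\eta]$ nearest to $\ell^*$, and let $\psi=\mu\circ\varphi$. Then $|\psi-\varphi|\le\eta$. As $\mu$ is continuous and nondecreasing, $\nu_k(S,\psi)=\mu(\nu_k(S,\varphi))$, and the supremum and the limit superior of this sequence both equal $\ell^*$. So $(\xin,S,\psi)$ is not transient.
\end{proof}

\begin{remark}
Th.~\ref{th:stable} fails if isolated points are allowed. Take $\xin=\{-10\}$, $T(x)=\max\{2x,0\}$, and a continuous $\varphi$ vanishing on $[-1,1]\cup[20,+\infty)$ with $\varphi(-10)=1$ and $\varphi(10)=2$. If $|S-T|<1/4$, the orbit under $S$ either stays in $[-1,1]$ from time $1$ on or tends to $+\infty$. So the problem is stably transient, with $\rho=\eta=1/4$. But $X_k^\delta\supseteq[0,2^{k-1}\delta(0))$ for $k\ge1$, so $\ell^*\ge2>\nuopt$.
\end{remark}

\subsection{Strong Transience and Polynomials}

\begin{defi}[Polynomial certificate]
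A polynomial certificate of rate $\lambda\in(0,1)$ consists of a polynomial $p$ and reals $a<\nuopt$ and $b>0$ such that $P=\{p\le1\}$ is compact and
\begin{equation}
\label{eq:poly}
p<1\text{ on }\xin,\qquad p\circ T<\lambda p\text{ on }P,\qquad\varphi<a+bp\text{ on }P.
\end{equation}
\end{defi}

The function equal to $\max\{p,0\}$ on $P$ and to $+\infty$ elsewhere is then an Opt-Lyapunov function, with the affine certificate $\alpha(s)=(s-a)/b$ on $\rd$. In particular $\nu_k\le a+b\lambda^k$ for all $k$.

\begin{theorem}[Polynomial Converse Opt-Lyapunov Theorem]
\label{th:poly}
Under Assumption~\ref{as:cont}, these three properties are equivalent:
\begin{enumerate}
\item the problem is strongly transient;
\item $\ell^*<\nuopt$, and $O_0^\delta$ is bounded for some gauge $\delta$;
\item there is a polynomial certificate.
\end{enumerate}
When they hold, there is for every $\lambda\in(0,1)$ a polynomial certificate of rate $\lambda$, with $a$, $b$ and the coefficients of $p$ rational, such that $a+b\lambda^{K+1}<\nuopt$, that is, $\lfloor\Fnu(K,\alpha^{-1},\lambda)\rfloor=K$.
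\end{theorem}

\begin{proof}
{\itshape 1 implies 2}. Th.~\ref{th:stable} gives $\ell^*<\nuopt$. Let $\tilde\varphi$ be continuous, equal to $\varphi$ on the ball $B$ of the definition, and tending to $+\infty$ at infinity. The problem $(\xin,T,\tilde\varphi)$ is also strongly transient. By Th.~\ref{th:stable}, $\tilde\varphi$ is bounded above on $O_N^\delta$ for some $N$ and some gauge $\delta\le1$. So $O_N^\delta$ is bounded. The sets $X_0^\delta,\dots,X_{N-1}^\delta$ are bounded as well.

{\itshape 2 implies 3 and the last assertion}. We make the inequalities strict and then approximate, as is usual for barrier functions (see, e.g.,~\cite{Xue}). Take $c$ with $\max\{\ell^*,\sup_{k>K}\nu_k\}<c<\nuopt$, and let $b=(\nuopt-c)\lambda^{-K}$. Apply Lemma~\ref{lem:yosh} to~\eqref{eq:affine}, with $\beta=\lambda$, $Y=\rd$ and $g$ affine. We obtain a continuous $W$ with
\[
W\le1\text{ on }\xin,\qquad W\circ T\le\lambda W,\qquad\varphi\le c+bW,\qquad\dom W\subseteq B(0,r)
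\]
for some integer $r$. Choose $t\in(0,1)$ with $2bt<(1-\lambda)(\nuopt-c)$, and put $\zeta=(1-\lambda)t/2$ and $F=\min\{W,3\}-t$. By the Weierstrass theorem, some rational polynomial $p_0$ is within $\zeta/2$ of $F$ on $B(0,2r)$. Let
\[
p(x)=p_0(x)+\big(\norm{x}^2/(2r^2)\big)^m .
\]
For large $m$, we have $|p-F|<\zeta$ on $B(0,r)$ and $p>1$ elsewhere. Indeed, the added term is at most $2^{-m}$ on $B(0,r)$; for $r\le\norm{x}<2r$ we have $p>3-t-\zeta>1$; and for $\norm{x}\ge2r$ the added term exceeds $1+|p_0|$ when $m$ is large.

So $P$ is compact, and $p<1-t+\zeta<1$ on $\xin$. Let $x\in P$. Then $\min\{W(x),3\}<p(x)+t+\zeta<3$, so $W(x)<p(x)+t+\zeta$. Hence $T(x)\in\dom W\subseteq B(0,r)$ and
\[
p(T(x))<\lambda W(x)-t+\zeta<\lambda p(x)-(1-\lambda)t+(1+\lambda)\zeta<\lambda p(x).
\]
With $a=c+2bt$, we also get $\varphi(x)<a+bp(x)$, and
\[
a+b\lambda^{K+1}=c+2bt+\lambda(\nuopt-c)<\nuopt .
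\]
These inequalities are strict and $P$ is compact, so $a$ and $b$ can be replaced by nearby rationals.

{\itshape 3 implies 1}. Fix $j$ with $\nu_j>a$. If $(S,\psi)$ is close enough to $(T,\varphi)$ on a large ball containing $P$, then~\eqref{eq:poly} holds for $(S,\psi)$ and $\nu_j(S,\psi)>a$. Since $\nu_k(S,\psi)\le a+b\lambda^k$ for all $k$, the perturbed problem is transient.
\end{proof}

Problem~1 of~\cite{Adj} asks for the construction of a useful pair. For strongly transient semialgebraic problems, we obtain an algorithm.

\begin{corollary}
Suppose that Assumption~\ref{as:cont} holds and that $\xin$, $T$ and $\varphi$ are semialgebraic, given by formulas with rational coefficients. There is an algorithm that halts exactly when the problem is strongly transient, and then returns $K$ and a useful pair.
\end{corollary}

\begin{proof}
Let $\lambda=1/2$. Enumerate the rational triples $(p,a,b)$ with $b>0$ together with the integers $k\in\nn$. Test whether $P$ is bounded, \eqref{eq:poly} holds, and $a+b\lambda^{k+1}<\nu_k=\max_{j\le k}\nu_j$. This is a first-order sentence over the ordered field of reals, so it is decidable~\cite{Tar}. A successful test provides a polynomial certificate, and $\nu_j\le a+b\lambda^j<\nu_k$ for $j>k$, so $k=K$. By Th.~\ref{th:poly}, some test succeeds exactly when the problem is strongly transient.
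\end{proof}

No procedure that only uses approximate values of $T$ and $\varphi$ on a bounded set can certify transience for any other problem, since such values are also consistent with a problem that is not transient. Neumann~\cite{Neu} proved a completeness result in this sense for the escape of a point from a closed set.

\subsection{Generic Dynamics}

We give $C(\rd,\rd)$ the topology of uniform convergence on compact sets, which is completely metrizable.

\begin{theorem}[Genericity]
\label{th:generic}
Let $\xin$ be compact without isolated points. There is a dense $G_\delta$ set $\mathcal G\subseteq C(\rd,\rd)$ such that, for every $T\in\mathcal G$ and every continuous $\varphi$, we have $\ell^*=\ell$, and the problem is transient if and only if it is strongly transient.
\end{theorem}

\begin{proof}
Let $\mathcal G_0$ be the set of maps $T$ for which some closed ball $B$ contains $\xin\cup T(B)$ in its interior. It is open. It is dense, since a map composed with the projection onto a large ball belongs to it. For $T\in\mathcal G_0$, we have $O_0^\delta\subseteq B$ for all gauges $\delta$ below some positive constant.

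For a rational polynomial $\psi$ and $N\in\nn$, the set $\mathcal F_{\psi,N}=\{S:\nu_k(S,\psi)\le0\text{ for all }k\ge N\}$ is closed, so its boundary is nowhere dense. Remove these countably many boundaries from $\mathcal G_0$. By Baire's theorem, the remaining set $\mathcal G$ is a dense $G_\delta$.

Let $T\in\mathcal G$, let $\varphi$ be continuous and let $c>\ell$; note that $\ell$ is finite. Choose a rational polynomial $\psi$ with $\varphi-c<\psi<\varphi-(c+\ell)/2$ on $B$. Then $T$ belongs to some $\mathcal F_{\psi,N}$, hence to its interior. So $\mathcal N_\rho\subseteq\mathcal F_{\psi,N}$ for a constant gauge $\rho$. Lemma~\ref{lem:horse}, applied to $\psi$ with arbitrary $\eta$, shows that the robust limit superior of $(\xin,T,\psi)$ is at most $0$. Since $\varphi<\psi+c$ on $B$, we get $\ell^*\le c$. Thus $\ell^*=\ell$, and Th.~\ref{th:poly} gives the last assertion.
\end{proof}

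\section{A Technical Summary}
\label{sec:summary}

Th.~\ref{th:adje} shows that the inequality $\ell<\nuopt$ governs Opt-Lyapunov functions without regularity. We have shown that $\ell_Y^*<\nuopt$ governs the continuous and the smooth ones. The next theorem gathers the results for $Y=\rd$.

\begin{theorem}[Summary]
Let $T$ and $\varphi$ be continuous, and let $\xin$ be compact without isolated points. These five properties are equivalent:
\begin{enumerate}
\item the problem is stably transient;
\item $\ell^*<\nuopt$;
\item there are a useful pair $(h,\beta)\in\Gamma(\nu)$ and a gauge $\delta$ with $\nu_k^\delta\le h(\beta^k)$ for all $k$;
\item there is a continuous Opt-Lyapunov function compatible on $\rd$;
\item for every $\lambda\in(0,1)$, there is a smooth Opt-Lyapunov function of rate $\lambda$ with a certificate $\alpha$ on $\rd$ such that $\Fnu(K,\alpha^{-1},\lambda)=K$.
\end{enumerate}
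If $O_0^\delta$ is bounded for some gauge $\delta$, they are also equivalent to the existence of a polynomial certificate. For $T$ in a dense $G_\delta$ set depending only on $\xin$, this boundedness holds and all these properties are equivalent to transience.
\end{theorem}

\begin{proof}
Properties 1 and 2 are equivalent by Th.~\ref{th:stable}, and 2, 4 and 5 by Th.~\ref{th:exist} and Corollary~\ref{cor:exact}. Property 3 gives $\ell^*\le h(0)<\nuopt$. Conversely, under 2, take $\ell^*<c<\nuopt$ and a gauge $\delta\le1$ with $\nu_k^\delta\le c$ for large $k$. All the $\nu_k^\delta$ are finite, so 3 holds with $\beta=1/2$ and $h(s)=c+Ms$ for large $M$. The last two assertions follow from Th.~\ref{th:poly}, and from Th.~\ref{th:generic} and its proof.
\end{proof}

\end{document}
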